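\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\utau}{\underline{\tau}}
\newcommand{\ugamma}{\underline{\gamma}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\res}{res}

\title{A Short Convergence Proof for the FireWorks Working Set Algorithm\\
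with Non-Convex Sparse Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Working set algorithms speed up sparse regression by optimizing over a few
variables at a time. For non-convex regularizers, Rakotomamonjy, Flamary, Gasso
and Salmon proved that their algorithm \emph{FireWorks} meets the optimality
conditions in the limit, provided that the objective decreases sufficiently. We
give a short proof of their theorem, which follows a single quantity: the
distance between the residual and the feasible point maintained by the
algorithm. At each iteration, the feasible point either reaches the residual or
moves towards it by at least a fixed length, while the moves of the residual tend
to zero. The residual is therefore caught. The argument uses fewer assumptions
than the original one, and it shows that all but finitely many iterates are
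exactly stationary.
\end{abstract}

\section{Introduction}

When a linear model has far more features than samples, it is natural to ask
that most of its weights vanish. The \emph{Lasso} \citep{tibshirani} obtains
such models with an $\ell_1$ penalty, at the price of shrinking the large
weights. Concave penalties such as \emph{SCAD} \citep{fan}, the \emph{log sum}
\citep{candes} and \emph{MCP} \citep{zhang} reduce this bias, but they make the
optimization problem non-convex.

Working set methods take advantage of sparsity by solving a sequence of small
problems. In the convex case, \emph{Blitz} \citep{blitz,blitzws} selects these
problems with the help of a dual feasible point, and it is analyzed through a
suboptimality gap. \citet{cheng} analyze another selection rule for the $\ell_1$
penalty. For non-convex penalties, \citet[Proposition~5]{skglm} prove convergence
when the working sets are nested, which forces them to stabilize. The
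\emph{FireWorks} algorithm of \citet{fireworks} adapts Blitz to concave penalties
and removes variables as well as adding them, so that its working sets need not
be nested. Its convergence is Theorem~1 of that paper. The only proof we know of
is the original one. It bounds from below the violation of an optimality
condition, converts this bound into a decrease of the objective, and then passes
to the limit.

In this work, we view FireWorks as a pursuit of the residual by the feasible
point. This makes it unnecessary to estimate the violation.

Our contributions are as follows: (1) we prove the convergence theorem from one
triangle inequality, without relying on any result of \citet{fireworks}; (2) the
same proof shows that the iterates are stationary after finitely many iterations;
(3) as a by-product, we bound the number of non-stationary iterates.

\paragraph{Notation}
The design matrix is $\X=[\x_1,\dots,\x_d]\in\R^{n\times d}$ and the target is
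$\y\in\R^n$. Weight vectors always lie in $\R^d$, with
$\supp(\w)\triangleq\{j: w_j\neq0\}$ and $\res(\w)\triangleq\y-\X\w$. We write
$\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\dist$
for the Euclidean distance to a set ($+\infty$ if the set is empty).

\section{Least squares with non-convex regularizers}

We begin with the problem and its first-order conditions. As in
\citet{fireworks}, the problem is
\begin{equation}\label{eq:problem}
\min_{\w\in\R^d} f(\w)\triangleq\frac12\|\y-\X\w\|^2+\sum_{j=1}^d r_\lambda(|w_j|),
\end{equation}
where $r_\lambda:\R_+\to\R_+$ is non-decreasing, concave and differentiable on
$[0,+\infty)$. In particular, $f\geq0$, and $0\leq r'_\lambda(t)\leq
r'_\lambda(0)$ for all $t\geq0$.

Fermat's condition at coordinate $j$ asks that $\x_j^\top\res(\w)$ belong to the
Fr\'echet subdifferential of $r_\lambda(|\cdot|)$ at $w_j$. Explicitly, it reads
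\begin{equation}\label{eq:fermat}
\begin{cases}
\x_j^\top\res(\w)=\sign(w_j)\,r'_\lambda(|w_j|) & \text{if } w_j\neq0,\\
|\x_j^\top\res(\w)|\leq r'_\lambda(0) & \text{if } w_j=0.
\end{cases}
\end{equation}
A vector $\w$ is \emph{stationary} if Equation~\eqref{eq:fermat} holds for every
$j$.

\section{The working set algorithm and its analysis}

We first describe the restricted problems and the algorithm, and then prove the
theorem.

\subsection{Optimality for restricted problems}

Given $\cA\subseteq\{1,\dots,d\}$, the restricted problem is to minimize $f$
subject to $\supp(\w)\subseteq\cA$. We say that $\w$ is \emph{stationary on
$\cA$} if $\supp(\w)\subseteq\cA$ and Equation~\eqref{eq:fermat} holds for all
$j\in\cA$. Every local or global minimizer of the restricted problem has this
property. Define the slabs, their boundaries and their intersection by
\[
\cC_j\triangleq\{\ba\in\R^n:|\x_j^\top\ba|\leq r'_\lambda(0)\},\qquad
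\cC_j^=\triangleq\{\ba\in\R^n:|\x_j^\top\ba|= r'_\lambda(0)\},\qquad
\cC\triangleq\bigcap_{j=1}^d\cC_j .
\]
The algorithm is built on the following observation of
\citet[Section~3.1]{fireworks}.

\begin{proposition}\label{prop:opt}
Let $\w$ be stationary on $\cA$. Then $\res(\w)\in\cC_j$ for all $j\in\cA$. If
moreover $\res(\w)\in\cC$, then $\w$ is stationary.
\end{proposition}
\begin{proof}
Both cases of Equation~\eqref{eq:fermat} imply $\res(\w)\in\cC_j$, because
$0\leq r'_\lambda\leq r'_\lambda(0)$. For $j\notin\cA$ we have $w_j=0$, so that
Equation~\eqref{eq:fermat} is the condition $\res(\w)\in\cC_j$.
\end{proof}

\subsection{The FireWorks algorithm}

Algorithm~\ref{alg:fw} is FireWorks, with its pruning and selection steps merged
into Line~\ref{line:set}. Line~\ref{line:solve} allows any inner solver that
returns a stationary point of the restricted problem, whether or not it is
warm-started.

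\begin{algorithm}[ht]
\caption{FireWorks \citep{fireworks}}\label{alg:fw}
\begin{algorithmic}[1]
\REQUIRE $\X$, $\y$, a working set $\cA_1$, a point $\s_1\in\cC$, radii $\tau_k$
(given or chosen along the way)
\FOR{$k=1,2,\dots$}
\STATE compute $\w_k$, stationary on $\cA_k$ \label{line:solve}
\STATE $\br_k=\res(\w_k)$
\STATE $\alpha_k=\max\{\alpha\in[0,1]:\alpha\br_k+(1-\alpha)\s_k\in\cC\}$
\label{line:search}
\STATE $\s_{k+1}=\alpha_k\br_k+(1-\alpha_k)\s_k$
\STATE $\cA_{k+1}=\supp(\w_k)\cup\{j:\dist(\s_{k+1},\cC_j^=)\leq\tau_k\}$
\label{line:set}
\ENDFOR
\end{algorithmic}
\end{algorithm}

All the points $\s_k$ are feasible, that is, they belong to $\cC$. Each slab thus
contains a closed initial piece of the segment $[\s_k,\br_k]$, and $\s_{k+1}$ is
the end of the shortest of these $d$ pieces. If $\alpha_k<1$, a slab $\cC_j$ with
the shortest piece satisfies $\s_{k+1}\in\cC_j^=$ and $\br_k\notin\cC_j$. We say
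that it \emph{blocks} the line search.

\subsection{Convergence of the algorithm}

We can now state the convergence theorem of \citet{fireworks}, in a stronger
form.

\begin{theorem}\label{thm:main}
Suppose that, for all $k$, we have $\tau_k\geq\utau>0$ and
\begin{equation}\label{eq:decrease}
f(\w_{k+1})-f(\w_k)\leq-\gamma_k\|\w_{k+1}-\w_k\|^2
\quad\text{with}\quad\gamma_k\geq\ugamma>0 .
\end{equation}
Then, for all sufficiently large $k$, we have $\alpha_k=1$, the bound
$|\x_j^\top\br_k|\leq r'_\lambda(0)$ holds for every $j$, and $\w_k$ is
stationary for Problem~\eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $e_k\triangleq\|\br_k-\s_{k+1}\|$ be the distance left after the $k$-th line
search. If $\alpha_k=1$, then $e_k=0$.

If $\alpha_k<1$ and $k\geq2$, take a blocking slab $\cC_j$. Since
$\br_k\notin\cC_j$, Proposition~\ref{prop:opt} gives $j\notin\cA_k$, and so
$\dist(\s_k,\cC_j^=)>\utau$ by Line~\ref{line:set}. As $\s_{k+1}\in\cC_j^=$, the
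feasible point has moved by more than $\utau$ along the segment $[\s_k,\br_k]$.
Hence
\begin{equation}\label{eq:pursuit}
e_k=\|\br_k-\s_k\|-\|\s_{k+1}-\s_k\|\leq e_{k-1}+\|\br_k-\br_{k-1}\|-\utau .
\end{equation}

Since $f\geq0$, Equation~\eqref{eq:decrease} forces $\w_k-\w_{k-1}\to\mathbf{0}$,
so that $\|\br_k-\br_{k-1}\|\leq\utau/2$ from some iteration on. From then on,
the non-negative sequence $e_k$ never increases, and it drops by at least
$\utau/2$ whenever $\alpha_k<1$. This can happen only finitely many times. For
all large $k$, we thus have $\alpha_k=1$ and $\br_k=\s_{k+1}\in\cC$, and $\w_k$
is stationary by Proposition~\ref{prop:opt}.
\end{proof}

Theorem~1 of \citet{fireworks} makes three further assumptions: warm starts,
$\|\X\|>0$, and the sign condition of their Lemma~1. Its conclusions are
$\alpha_k\to1$ and $\lim_k|\x_j^\top\br_k|\leq r'_\lambda(0)$ for all $j$, where
the quantity bounded in their proof is the upper limit. Both conclusions are
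contained in Theorem~\ref{thm:main}. The limit itself exists when the inner step
is an exact minimization, as written in their pseudo-code, and also for the usual
warm-started solvers.

\begin{corollary}\label{cor:limit}
In the setting of Theorem~\ref{thm:main}, suppose that the inner solver either
(a) returns a global minimizer of the restricted problem, or (b) starts from the
previous iterate and returns it if it is already stationary. Then $\w_k$ is
eventually constant. In particular, $\lim_k|\x_j^\top\br_k|$ exists and is at
most $r'_\lambda(0)$.
\end{corollary}
\begin{proof}
In case (a), $f(\w_k)$ depends only on $\cA_k$ and so takes finitely many values.
By Equation~\eqref{eq:decrease}, it decreases strictly whenever $\w_k$ changes.
In case (b), $\w_k$ is stationary for large $k$ and
$\supp(\w_k)\subseteq\cA_{k+1}$, so that $\w_{k+1}=\w_k$.
\end{proof}

If the solver is free to jump between stationary points, the limit may fail to
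exist, as the example in the supplementary material shows. In that generality,
the original statement has to be read with an upper limit.

\paragraph{Relation with the proof of \citet{fireworks}.}
The original proof has four steps. Lemma~1 projects $\br_k$ on the blocking slab
and uses an extrapolated point to obtain
$\dist(\br_k,\cC_j)\geq\tau_{k-1}(1-\alpha_k)/\alpha_k$. Proposition~3 turns this
into a lower bound on $\|\w_{k+1}-\w_k\|$, using that $j$ enters the next working
set. The series $\sum_k((1-\alpha_k)/\alpha_k)^2$ is then shown to converge.
Finally, the update of $\s_k$ is inverted in order to bound $\br_k$ in the limit.
Our proof needs none of these steps, and it never divides by $\alpha_k$.

The two proofs share the fact that a blocking constraint lies outside the working
set, and hence far from the feasible point. This idea comes from Blitz
\citep{blitz,blitzws}, and the use of nearly active constraints to prevent short
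steps goes back to \citet{zoutendijk}. Deducing from sufficient decrease that the
steps vanish is standard \citep[see, e.g.,][]{attouch}. What we add is the use of
$e_k$ as the measure of progress. The resulting recursion has the form of the
waiting time recursion of \citet{lindley}.

\paragraph{Number of iterations.}
Equation~\eqref{eq:pursuit} also gives a quantitative statement.

\begin{corollary}\label{cor:count}
In the setting of Theorem~\ref{thm:main}, the number of indices $k\geq2$ with
$\alpha_k<1$, and hence the number of those for which $\w_k$ is not stationary,
is at most
\[
\frac{2\|\br_1-\s_1\|}{\utau}+\frac{\|\X\|^2f(\w_1)}{\ugamma\,\utau^2}.
\]
\end{corollary}
\begin{proof}
Let $V_k\triangleq2\utau e_k+\|\X\|^2f(\w_k)/\ugamma\geq0$ and
$\delta_k\triangleq\|\br_k-\br_{k-1}\|$. Equation~\eqref{eq:decrease} gives
$V_{k-1}-V_k\geq2\utau(e_{k-1}-e_k)+\delta_k^2$. The right-hand side is
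non-negative if $\alpha_k=1$. Otherwise, by Equation~\eqref{eq:pursuit}, it is at
least $2\utau(\utau-\delta_k)+\delta_k^2\geq\utau^2$. The second case thus occurs
at most $V_1/\utau^2$ times, and $e_1\leq\|\br_1-\s_1\|$.
\end{proof}

\section{Conclusion}

We have proved the convergence theorem for FireWorks by following the distance
between the residual and the feasible point. The selection rule guarantees that a
blocked line search has a minimal length, and sufficient decrease slows the
residual down. Together, these two facts give stationarity after finitely many
iterations, even though the working set is pruned. The main limitation, shared
with the original theorem, is that each restricted problem is solved to exact
stationarity. Inexact inner solvers are the subject of a separate corollary in
\citet{fireworks}, which we do not revisit.

\begin{thebibliography}{99}

\bibitem[Attouch et~al.(2013)]{attouch}
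H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal
algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem[Bertrand et~al.(2022)]{skglm}
Q.~Bertrand, Q.~Klopfenstein, P.-A. Bannier, G.~Gidel, and M.~Massias.
Beyond L1: Faster and better sparse models with skglm.
In \emph{NeurIPS}, 2022. arXiv:2204.07826.

\bibitem[Cand\`es et~al.(2008)]{candes}
E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd.
Enhancing sparsity by reweighted $\ell_1$ minimization.
\emph{Journal of Fourier Analysis and Applications}, 14:877--905, 2008.

\bibitem[Cheng and Wong(2025)]{cheng}
S.-W. Cheng and M.~T. Wong.
A dynamic working set method for compressed sensing.
arXiv:2505.09370, 2025.

\bibitem[Fan and Li(2001)]{fan}
J.~Fan and R.~Li.
Variable selection via nonconcave penalized likelihood and its oracle properties.
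\emph{Journal of the American Statistical Association}, 96:1348--1360, 2001.

\bibitem[Grinberg(1985)]{grinberg}
E.~L. Grinberg.
On the smoothness hypothesis in Sard's theorem.
\emph{American Mathematical Monthly}, 92:733--734, 1985.

\bibitem[Johnson and Guestrin(2015)]{blitz}
T.~B. Johnson and C.~Guestrin.
Blitz: A principled meta-algorithm for scaling sparse optimization.
In \emph{ICML}, 2015.

\bibitem[Johnson and Guestrin(2018)]{blitzws}
T.~B. Johnson and C.~Guestrin.
A fast, principled working set algorithm for exploiting piecewise linear
structure in convex problems.
arXiv:1807.08046, 2018.

\bibitem[Lindley(1952)]{lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

\bibitem[Rakotomamonjy et~al.(2022)]{fireworks}
A.~Rakotomamonjy, R.~Flamary, G.~Gasso, and J.~Salmon.
Convergent working set algorithm for Lasso with non-convex sparse regularizers.
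In \emph{AISTATS}, PMLR 151:5196--5211, 2022. arXiv:2006.13533.

\bibitem[Tibshirani(1996)]{tibshirani}
R.~Tibshirani.
Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58:267--288, 1996.

\bibitem[Whitney(1935)]{whitney}
H.~Whitney.
A function not constant on a connected set of critical points.
\emph{Duke Mathematical Journal}, 1:514--517, 1935.

\bibitem[Zhang(2010)]{zhang}
C.-H. Zhang.
Nearly unbiased variable selection under minimax concave penalty.
\emph{Annals of Statistics}, 38:894--942, 2010.

\bibitem[Zoutendijk(1960)]{zoutendijk}
G.~Zoutendijk.
\emph{Methods of Feasible Directions}. Elsevier, 1960.

\end{thebibliography}

\appendix
\section{Supplementary material}

\subsection{On the existence of the limit}

None of the proofs above depends on this section. We show that
$|\x_j^\top\br_k|$ need not converge under the assumptions of
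Theorem~\ref{thm:main} if the solver may leave a stationary starting point. The
construction borrows from the classical counterexamples to Sard's theorem in low
regularity \citep{whitney,grinberg}.

\paragraph{The problem.}
Let $\cK\subset[0,1]$ be the middle-thirds Cantor set, let
$\cZ=\cK\cup[1,+\infty)$, and set
\[
G(t)=\int_0^t\dist(z,\cZ)\,dz,\qquad
r_\lambda(t)=\int_0^t\max(2-z,0)\,dz+G(t).
\]
The function $\dist(\cdot,\cZ)$ is $1$-Lipschitz and vanishes on $[1,+\infty)$.
Hence $r'_\lambda$ is non-negative and non-increasing, with $r'_\lambda(0)=2$.
Take $\X=\mathbf{I}_3$ and $\y=(2,2,2)$. On $[0,2]^3$ we have
$f(\w)=6+\sum_jG(w_j)$, and every point of $\cK\times\cK\times[1,2]$ is
stationary. With $\cA_1=\{1,2,3\}$, $\s_1=\mathbf{0}$ and $\tau_k=2$, all working
sets equal $\{1,2,3\}$. Any sequence in $\cK\times\cK\times[1,2]$ is therefore a
run of Algorithm~\ref{alg:fw}, in which no slab is ever violated.

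\paragraph{Values at stationary points.}
A gap of $\cK$ of length $\ell$ contributes $\ell^2/4$ to $G$, so that
$G(1)=\sum_{m\geq1}2^{m-1}9^{-m}/4=1/28$. By self-similarity, for digits
$a_m\in\{0,1\}$,
\[
G\Big(\sum_m2a_m3^{-m}\Big)=\Big(\frac1{28}+\frac14\Big)\sum_ma_m9^{-m}
=\frac27\sum_ma_m9^{-m}.
\]
To a sequence $b$ of digits $b_m\in\{0,1,2\}$, associate the points
$u(b)=\sum_{m:\,b_m\geq1}2\cdot3^{-m}$ and $v(b)=\sum_{m:\,b_m=2}2\cdot3^{-m}$ of
$\cK$. Then $G(u(b))+G(v(b))=\frac27\sum_mb_m9^{-m}$. Replace $b$ by a
lexicographically smaller sequence, with first difference at place $m$. The
points $u$ and $v$ then move by at most $3^{1-m}$ each, while $G(u)+G(v)$
decreases by at least
$\frac27\big(9^{-m}-2\sum_{i>m}9^{-i}\big)=\frac3{14}\,9^{-m}$.

\paragraph{The iterates.}
For each $p\geq1$, list in decreasing lexicographic order the sequences made of
$p-1$ zeros, a one, $3^p$ arbitrary digits, and then zeros. Concatenating these
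lists gives a decreasing sequence $b^1,b^2,\dots$. Let $m_k$ be the first place
where $b^k$ and $b^{k+1}$ differ. Within the $p$-th list, the value $m_k=p+i$
occurs $2\cdot3^{i-1}$ times for each $i=1,\dots,3^p$. Each list thus contributes
$2/3$ to the series $\sum_k3^{-m_k}$, which diverges. We can therefore choose
$t_k\in[1,2]$ with $|t_{k+1}-t_k|\leq3^{-m_k}$ in such a way that $t_k$ takes
each of the values $1$ and $2$ infinitely often.

Set $\w_k=(u(b^k),v(b^k),t_k)$. Since $G$ is constant on $[1,2]$, we have
\[
f(\w_k)-f(\w_{k+1})\geq\frac3{14}\,9^{-m_k}
\qquad\text{and}\qquad
\|\w_{k+1}-\w_k\|^2\leq19\cdot9^{-m_k}.
\]
Equation~\eqref{eq:decrease} thus holds with $\gamma_k=3/266$, whereas
$|\x_3^\top\br_k|=2-t_k$ has no limit.

\end{document}
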